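# Posterior Consistency for Linear Inverse Problems by Comparison with the Diagonal Case

Claude

*Autonomous unpublished manuscript*

## SUMMARY

**Linear Inverse Problems** with Gaussian noise and a Gaussian prior have an explicit posterior mean. Its error is easy to compute when the forward operator and the two covariances share an eigenbasis. It is harder when they are related only through equivalent norms.

**Aim:** To give a short proof of the small noise rates announced in [1], in both situations.

We write the error as a diagonal expression plus one correction term. Two facts control the correction: a coercive operator has a bounded inverse, and $x^\omega\le 1+x$ for $x\ge0$, $0\le\omega\le1$.

Theorem 1 treats the Laplacian-like case, and Theorem 2 is the main, non-diagonal result. The source [1] does not list its non-diagonal assumptions, and the published version [2] uses shifted norms. We prove the bound of [1] under the norm comparisons (A1)–(A3) below. The same proof gives [2, Theorem 2.2] under a subset of the assumptions made there. Under (A1) and (A2), it also shows that the mean square error is comparable, from above and below, to the diagonal one. Only the posterior mean is studied.

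## PROBLEM SET-UP - GENERAL CASE

In a separable Hilbert space we observe

$$y_n=\mathcal A^{-\ell}u^\dagger+\frac1{\sqrt n}\,\xi,\qquad \xi\sim\mathcal N(0,C_1),\tag{DM}$$

where $u^\dagger$ is the true solution, and $\mathcal A^{-\ell}$, $C_1$ are bounded, selfadjoint and positive definite. Fix $\alpha>0$ and $\beta\ge0$, and put

$$p=2\ell-\beta,\qquad \Delta=\tfrac14+\tfrac\alpha2+\tfrac p2 .$$

As in [1], we assume $\Delta>0$.

- **Likelihood:** $y|u\sim\mathcal N(\mathcal A^{-\ell}u,\,n^{-1}C_1)$. Write $K=C_1^{-1/2}\mathcal A^{-\ell}$, and let $\zeta=C_1^{-1/2}\xi$ be the whitened noise.

- **Prior:** $u\sim\mathcal N(0,\tau^2C_0)$, with $C_0$ positive definite and trace class. Let $\Lambda=C_0^{-1/(1+2\alpha)}$ have orthonormal eigenpairs $\{\nu_k,\phi_k\}$. For $s\in\mathbb R$, the space $\mathcal H^s$ has norm
$$\|v\|_s^2=\|\Lambda^sv\|^2=\sum_k\nu_k^{2s}v_k^2,\qquad v_k=\langle v,\phi_k\rangle .$$

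- **Posterior:** with $\lambda=1/(n\tau^2)$, its mean is $m_n=C_0K^*(\lambda+KC_0K^*)^{-1}C_1^{-1/2}y_n$. Applying $K^*K+\lambda C_0^{-1}$ gives
$$(K^*K+\lambda C_0^{-1})\,m_n=K^*Ku^\dagger+n^{-1/2}K^*\zeta.\tag{PM}$$
As in [2], we read (PM) weakly, here coefficient by coefficient. This gives $m_n$ its meaning for rough data. Existence and uniqueness follow from the Lemma below.

Constants, including those in $\asymp$ and $\lesssim$, never depend on $n$ or $\tau$. Throughout we assume the link condition

$$\|Kv\|\asymp\|v\|_{-p},\qquad v\in\mathcal H^{-p}.\tag{A1}$$

**The error equation.** Put

$$N=\Lambda^{2p}K^*K,\qquad D=\lambda\Lambda^{4\Delta},\qquad \eta=\Lambda^{2p}K^*\zeta .$$

Multiplying (PM) by $\Lambda^{2p}$ shows that $e=m_n-u^\dagger$ solves $(N+D)e=n^{-1/2}\eta-Du^\dagger$. Now let

$$P=I-N,\qquad F=(I+D)^{-1},\qquad G=I-F=FD .$$

Applying $F$ to the equation for $e$ yields

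$$\boxed{\,e=\bar e+FPe,\qquad \bar e:=n^{-1/2}F\eta-Gu^\dagger.\,}\tag{EE}$$

The operators $F$ and $G$ are diagonal, with entries $1/(1+d_k)$ and $d_k/(1+d_k)$, where $d_k=\lambda\nu_k^{4\Delta}$. Since $d_k^\omega$ and $d_k^{1-\omega}$ are at most $1+d_k$, for $r\in\mathbb R$ and $\omega\in[0,1]$ we have

$$\|Fv\|_{r+4\omega\Delta}\le\lambda^{-\omega}\|v\|_r,\qquad \|Gv\|_r\le\lambda^{\omega}\|v\|_{r+4\omega\Delta}.\tag{1}$$

The coefficient $\eta_k=\nu_k^{2p}\langle\zeta,K\phi_k\rangle$ is centred, and $\mathbb E\eta_k^2\asymp\nu_k^{2p}$ by (A1). Hence

$$\mathbb E\|\bar e\|_s^2\asymp\mathcal R_s:=\frac1n\sum_k\frac{\nu_k^{2s+2p}}{(1+d_k)^2}+\|Gu^\dagger\|_s^2 .\tag{2}$$

## PROBLEM SET-UP - DIAGONAL CASE

The Laplacian-like problem of [1] has $\nu_k=k$, $\mathcal A^{-\ell}=\Lambda^{-2\ell}$ and $C_1=\Lambda^{-2\beta}$. Then $K=\Lambda^{-p}$ and $P=0$, so $e=\bar e$ and

$$\mathbb E\|m_n-u^\dagger\|_s^2=\mathcal R_s .$$

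The two norms considered in [1] are $s=0$ and $s=2\Delta$.

## POSTERIOR CONSISTENCY - DIAGONAL CASE

**Theorem 1.** Let $\nu_k\asymp k$, $s\in[0,2\Delta]$ and $u^\dagger\in\mathcal H^\gamma$ with $\gamma\ge s$. Put $g=\min\{\gamma,s+4\Delta\}$ and $b=1+2s+2p$. The constants below may depend on $u^\dagger$.

i) If $b>0$, then
$$\tau_n=n^{\frac{\alpha-g}{4\Delta+2g-2\alpha}}\qquad\text{gives}\qquad \mathcal R_s\asymp n^{-\frac{g-s}{2\Delta+g-\alpha}} .$$
If $\gamma\ge s+4\Delta$ and $u^\dagger\neq0$, no choice of $\tau$ improves this rate. If $|u_k^\dagger|\gtrsim k^{-1/2-\gamma-\varepsilon}$, no choice improves on the rate with $\gamma+\varepsilon$ in place of $\gamma$.

ii) Let $\gamma>s$. If $b=0$, the same $\tau_n$ gives $\mathcal R_s\asymp n^{-1}\log n$. If $b<0$, any $\tau_n^2\ge n^{2\Delta/(g-s)-1}$ gives $\mathcal R_s\asymp n^{-1}$.

*Proof.* Put $h=\lambda^{-1/(4\Delta)}$, so that $d_k\asymp(k/h)^{4\Delta}$, and suppose $h\ge1$. Split the sum in (2) at $k=h$. Since $b\le8\Delta-2\alpha<8\Delta$, the terms with $k>h$ add up to $O(h^b)$. The first term of $\mathcal R_s$ is therefore of order

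$$\frac1n\sum_{k\le h}k^{b-1}\asymp\frac{h^b}n,\quad\frac{\log(1+h)}n,\quad\frac1n\qquad\text{for } b>0,\quad b=0,\quad b<0 .$$

By (1), the second term is at most $h^{-2(g-s)}\|u^\dagger\|_g^2$. For $b\ge0$, the stated $\tau_n$ makes $h^b/n=h^{-2(g-s)}$. For $b<0$, it makes $h^{-2(g-s)}\le1/n$. This proves the rates.

For optimality, a single non-zero coefficient gives $\|Gu^\dagger\|_s^2\gtrsim h^{-8\Delta}$. Under the algebraic lower bound, the coefficients with $k>h$ also give $\|Gu^\dagger\|_s^2\gtrsim h^{-2(\gamma+\varepsilon-s)}$. Add $h^b/n$ and minimize over $h\ge1$. Choosing $h<1$ does not help, since then $\|Gu^\dagger\|_s\gtrsim1$. ∎

**Observation:** For $s=0$ (resp. $s=2\Delta$), the condition $b\ge0$ reads $\beta\le2\ell+\frac12$ (resp. $\beta\le2\ell+\frac12+\frac\alpha2$). Saturation occurs at $\gamma=4\Delta$ (resp. $6\Delta$), with rate $n^{-4\Delta/(6\Delta-\alpha)}$ (resp. $n^{-4\Delta/(8\Delta-\alpha)}$). This is the diagonal theorem of [1]. Its assumption of algebraic decay allows us to take $\gamma>s$.

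The $\varepsilon$ in [1] must be read as an arbitrarily small loss in the exponent: for $\gamma=\alpha$, its $\tau_n$ does not depend on $\varepsilon$ while its rate does. Theorem 1 removes this loss, apart from the logarithm at $b=0$.

## POSTERIOR CONSISTENCY - NON-DIAGONAL CASE

Fix a base index $q\in\mathbb R$. The norms of [1] correspond to $q=0$, and those of [2] to $q=-p$. Besides (A1), we use the following assumptions.

- **(A2)** For each $r$ in the closed interval with endpoints $-p$ and $q$, the operator $N$ acts on $\mathcal H^r$ as a bounded operator with bounded inverse.
- **(A3)** $\|C_1^{1/2}v\|\gtrsim\|v\|_{-\beta}$.

For $q=-p$, (A2) follows from (A1). Assumption (A3) serves only to express the bound in terms of $\xi$.

**Theorem 2.** Assume (A1) and (A2). The constants below do not depend on $u^\dagger$.

i) Assume also (A3). Let $\theta,\theta_1,\theta_2\ge0$ satisfy $\theta+\theta_1\le2$, $\theta+\theta_2\le2$ and $\theta_2<2+\theta_1$; in particular, any values in $[0,1]$ are allowed. Suppose that $\mathbb E(\kappa^2)<\infty$, where
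$$\kappa=\max\big\{\|\xi\|_{q+2\ell-2\theta_1\Delta},\ \|u^\dagger\|_{q+2(2-\theta_2)\Delta}\big\}.$$
Then, for $\tau_n^2=n^{\frac{\theta_2-\theta_1-1}{\theta_1-\theta_2+2}}$,
$$\mathbb E\|m_n-u^\dagger\|_{q+2\theta\Delta}^2\le c\,\mathbb E(\kappa^2)\,n^{\frac{\theta_2+\theta-2}{\theta_1-\theta_2+2}} .$$

ii) For all $n$, $\tau$ and $u^\dagger\in\mathcal H^q$ with $\mathcal R_q<\infty$,
$$\mathbb E\|m_n-u^\dagger\|_q^2\asymp\mathcal R_q .$$

Since $\|v\|_s=\|C_0^{-s/(1+2\alpha)}v\|$, part i) with $q=0$ is the non-diagonal bound of [1], with the same $\kappa$.

**Lemma.** Under (A1) and (A2), the operator $W=I-FP$ is invertible on $\mathcal H^q$, and the norms of $W$ and $V=W^{-1}$ are bounded uniformly in $\lambda>0$.

*Proof.* The bound on $W$ is immediate from $\|F\|\le1$.

*The case $q=-p$.* We have $\langle Nv,w\rangle_{-p}=\langle Kv,Kw\rangle$. By (A1), $N$ is bounded and selfadjoint on $\mathcal H^{-p}$, with $N\ge c_0>0$. Since $D$ is selfadjoint and non-negative, $\|(N+D)^{-1}\|\le1/c_0$. The equation $Wv=f$ is equivalent to $(N+D)(v-f)=Pf$. Thus $V=I+(N+D)^{-1}P$, which is uniformly bounded.

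*Other $q$.* Suppose the claim holds on $\mathcal H^r$. Let $r'$ be another index covered by (A2), with $|r'-r|=4\omega\Delta$ and $\omega\le1$. Write $J=N^{-1}$. The two expressions $W=I-FP=N+GP$ give, on $\mathcal H^r$,

$$V=I+FPV=I+VFP,\qquad V=J-VGPJ=J-JGPV .$$

Substitute one pair into the other:

$$V=J-GPJ-[FPVG]\,PJ,\qquad V=I+JFP-J\,[GPVF]\,P .$$

Use the first formula if $r'>r$, and the second if $r'<r$. The bracket passes from $\mathcal H^{r'}$ to $\mathcal H^r$, applies $PV$ there, and returns. By (1), the two passages have norms at most $\lambda^{\omega}$ and $\lambda^{-\omega}$, so the powers of $\lambda$ cancel. Every factor outside the bracket is uniformly bounded on $\mathcal H^{r'}$.

Hence $V$ restricts, or extends by density, to a uniformly bounded inverse of $W$ on $\mathcal H^{r'}$. Finitely many such steps lead from $-p$ to $q$. ∎

*Proof of Theorem 2.* Equation (EE) says that $We=\bar e$. By the Lemma, whenever $\bar e\in\mathcal H^q$ it has a unique solution in $\mathcal H^q$, and $\|e\|_q\asymp\|\bar e\|_q$. Together with (2), this proves ii).

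For i), put $t=q-2\theta_1\Delta$ and $\gamma=q+2(2-\theta_2)\Delta$. By (A3), $\mathbb E\xi_k^2\gtrsim\nu_k^{-2\beta}$, so

$$\mathbb E\|\eta\|_t^2\asymp\sum_k\nu_k^{2t+2p}\lesssim\mathbb E\|\xi\|_{t+2\ell}^2\le\mathbb E(\kappa^2).\tag{3}$$

The choice of $\tau_n$ means that $n^{-1}=\lambda^{2+\theta_1-\theta_2}$. For $\sigma\in\{0,\theta\}$, (1) gives

$$\|\bar e\|_{q+2\sigma\Delta}\le n^{-1/2}\lambda^{-\frac{\sigma+\theta_1}2}\|\eta\|_t+\lambda^{1-\frac{\sigma+\theta_2}2}\|u^\dagger\|_\gamma=\lambda^{1-\frac{\sigma+\theta_2}2}\big(\|\eta\|_t+\|u^\dagger\|_\gamma\big).$$

Now use (EE), (1) and $\|Pe\|_q\lesssim\|\bar e\|_q$:

$$\|e\|_{q+2\theta\Delta}\le\|\bar e\|_{q+2\theta\Delta}+\lambda^{-\frac\theta2}\|Pe\|_q\lesssim\lambda^{1-\frac{\theta+\theta_2}2}\big(\|\eta\|_t+\|u^\dagger\|_\gamma\big).\tag{4}$$

Square, take expectations and apply (3). ∎

**Observation (the published version):** Take $q=-p$, so that only the first case of the Lemma is needed. Let $a=\alpha+\frac12$, and mark the parameters of [2] with primes. Then $X^r=\mathcal H^{ar}$, $\ell'=\ell/a$, $\beta'=\beta/a$ and $\Delta'=2\Delta/a$. Our (A1) is Assumption 3.1(3) of [2].

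Estimate (4) does not use (A3), and $\mathbb E\|\eta\|_t^2\asymp\operatorname{tr}C_0^{\theta_1\Delta'}$. In [2] this trace is finite for $\theta_1\Delta'>s_0$, and $\Delta'>2s_0$. For $u^\dagger\in X^{\gamma'}$ with $\gamma'\ge1$, choose

$$\theta_1=\frac{s_0+\varepsilon}{\Delta'},\qquad\theta_2=\max\Big\{0,\ 1-\frac{\gamma'-1}{\Delta'}\Big\}.$$

Then (4) gives all three cases of [2, Theorem 2.2], using only items (1)–(3) of the seven in Assumption 3.1. Item (7) says that $\|\eta\|_t\lesssim\|\xi\|_{t+2\ell}$ for $\theta_1\in[0,1]$. It can therefore replace (A3) in the formulation with $\kappa$.

**Observation (the assumptions):** Suppose that $\mathcal A^{-\ell}:\mathcal H^r\to\mathcal H^{r+2\ell}$ and $C_1:\mathcal H^r\to\mathcal H^{r+2\beta}$ are isomorphisms for $r$ in a sufficiently large bounded interval. Then (A2) follows by composition. Also (A1) and (A3) hold, because a non-negative selfadjoint operator with bounded inverse is coercive.

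This covers the diagonal case. It also covers, on the circle, $C_0=(1-\partial_x^2)^{-1/2-\alpha}$ and $\mathcal A=-\partial_x^2+w$ with $\ell=1$, $\beta=0$ and $C_1$ multiplication by $\rho$, for smooth positive functions $w,\rho$.

Part of (A2) is forced by the conclusion. Assume (A1) and $q\ge-p$, and suppose the bound in i) holds for $\theta=\theta_2=0$ and some $\theta_1$ with finite noise moment. Here $\mathbb Ee=-\lambda(N+D)^{-1}\Lambda^{4\Delta}u^\dagger$. Jensen's inequality and scaling of $u^\dagger$ give $\|(N+D)^{-1}f\|_q\lesssim\|f\|_q$ along a sequence $\lambda\to0$. Since $(N+D)^{-1}\to N^{-1}$ strongly in $\mathcal H^{-p}$, Fatou's lemma shows that $N^{-1}$ is bounded on $\mathcal H^q$.

**Observation (the two discrepancies):** The general method of [1] needs a smoother truth than the diagonal theory for $s=0$, and saturates earlier for $s=2\Delta$. Suppose that $\nu_k\asymp k$ and that (A1) and (A2) hold with $q=s\in[0,2\Delta]$. By Theorem 2 ii), all of Theorem 1 then holds for the non-diagonal error $\mathbb E\|m_n-u^\dagger\|_s^2$, including the lower bounds. Both discrepancies disappear.

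**Observation (earlier work):** The proof of Theorem 1 is the standard bias–variance computation of Knapik, van der Vaart and van Zanten [3]. Agapiou, Larsson and Stuart [2] introduced the use of the precision equation (PM) for this problem, and interpolated between a weak and a strong norm of the error.

Condition (A1) goes back to Natterer [4], and the classical route from it to rates uses the Heinz inequality [5, Chapter 8]. The closest later work is by Mathé [6]. In the unweighted norm, he already obtains upper bounds for rough truths and, under a lifting condition analogous to (A2), up to saturation. His proof uses operator concavity, an interpolation theorem and Douglas' range inclusion theorem, in three smoothness regimes. Contraction of the whole posterior under (A1) is proved by Galerkin approximation and testing in [7], and by Wasserstein methods in [8].

The present proof needs none of these tools. It takes no fractional powers of the non-diagonal operator $N$, and treats all smoothness regimes by one computation. Its ingredients are familiar: (EE) is a resolvent identity, and the cancellation in the Lemma parallels the pairing of Jackson and Bernstein inequalities in Galerkin theory (compare [7, Assumption 2.3]). The contribution is their combination into this short argument, together with the two-sided comparison in Theorem 2 ii), which we have not found stated elsewhere.

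## REFERENCES

- [1] Poster on the consistency of the Bayesian approach to linear inverse problems, announcing the work of S. Agapiou, S. Larsson and A. M. Stuart later published as [2].
- [2] S. Agapiou, S. Larsson, A. M. Stuart, Posterior contraction rates for the Bayesian approach to linear ill-posed inverse problems, Stochastic Process. Appl. 123 (2013), no. 10, 3828–3860.
- [3] B. T. Knapik, A. W. van der Vaart, J. H. van Zanten, Bayesian inverse problems with Gaussian priors, Ann. Statist. 39 (2011), no. 5, 2626–2657.
- [4] F. Natterer, Error bounds for Tikhonov regularization in Hilbert scales, Applicable Anal. 18 (1984), 29–37.
- [5] H. W. Engl, M. Hanke, A. Neubauer, Regularization of Inverse Problems, Kluwer (1996).
- [6] P. Mathé, Bayesian inverse problems with non-commuting operators, arXiv:1801.09540 (2018).
- [7] S. Gugushvili, A. W. van der Vaart, D. Yan, Bayesian linear inverse problems in regularity scales, arXiv:1802.08992 (2018).
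- [8] E. Dolera, S. Favaro, M. Giordano, Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families, arXiv:2608.11130 (2026).
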